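# The number of groups needed to minimize the sample set quantile

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A budget of $N$ independent samples is divided among groups with known distributions, in order to minimize the expected $r$th smallest sampled value. An approximate formulation of this problem, used for initial experimental design, is solved by sampling from a single group. This article determines how many groups the exact problem needs. For continuous distributions on $[0,1]$, using at most $m$ groups loses $O(m^{-2})$, uniformly in $N$, $r$ and the number of available groups. This order is attained whenever $r\le N/2$ and $N$ exceeds a constant multiple of $m$. For uniformly smooth distributions with positive densities and bounded first moments, and a fixed ratio $r/N<1/2$, one group loses $O(N^{-1})$ and two groups lose only $O(N^{-3})$. In the worst case over such distributions, no fixed number of groups improves the order $N^{-3}$.

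**KEYWORDS** Budget allocation; quantile minimization; order statistics; sparse designs

## 1. Introduction

A search algorithm for an expensive black-box problem benefits from an initial design that already contains several good solutions. Lin *et al.* (2021) model this goal by clustering the feasible solutions into groups and allocating the budget among them. The objective is the expected value of a low quantile of the pooled sample.

They replace this objective by the threshold below which the expected number of samples is $r$. The resulting problem is solved by giving the entire budget to the group with the smallest quantile. Their Appendix B compares this rule with the exact optimum on 400 small problems. The rule is optimal in 371 of them. In the other 29, the two best quantiles are close and the second group also receives budget.

This raises the question studied here. If a second group can help, can a third, or a tenth? More precisely, how much is lost when only $m$ groups may be used?

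Order statistics of heterogeneous samples are usually compared with those of the averaged distribution (Sen, 1970; Litvak and Tikhomirov, 2019). At a single threshold, the number of samples below it is a sum of independent indicators. Hoeffding (1956) shows that, for a given mean, extremal sums need only three distinct success probabilities. Daskalakis and Papadimitriou (2015), building on Roos (2000), construct small covers of such sums by matching power sums of the probabilities. These two reductions treat one threshold and choose the probabilities freely. An allocation must use the given groups, in integer amounts, at all thresholds at once.

Selecting random variables to optimize an order statistic has also been studied algorithmically. Eppstein and Lueker (2002) treat the expected minimum. Mehta *et al.* (2020) and Segev and Singla (2020) give approximation schemes for the expected maximum. These works select subsets and do not address how many distinct distributions are needed when repetition is allowed. The standard tool for sparsifying a mixture, Maurey's random sampling argument (Pisier, 1981), gives a loss of order $1/m$ for smooth objectives.

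The contributions of this article are the following.

1. For arbitrary continuous distributions, every allocation can be replaced by a random allocation with at most $m$ groups. The distribution function of the sample set quantile changes by at most $C/m^2$, where $C$ is an absolute constant.
2. For values in $[0,1]$, $r\le N/2$ and $N/m$ sufficiently large, the worst-case loss in expectation is exactly of order $m^{-2}$.
3. For smooth distributions (Assumption 2) and fixed $r/N<1/2$, the worst-case loss is of order $N^{-1}$ with one group. It is of order $N^{-3}$ with any fixed number $m\ge2$ of groups. The last lower bound holds along a sequence of budgets, with groups that depend on $N$.
4. For fixed normal groups and large $N$, the exact optimum uses at most two groups. An explicit variance threshold decides when the second one is used.

The first proof uses the pigeonhole method of partial coloring (Beck, 1981; Spencer, 1985), applied repeatedly as in Matoušek *et al.* (1993). It also uses the classical entropy bound for monotone functions (Birman and Solomjak, 1967) and the power-sum matching mentioned above. The smooth case uses an expansion of the type given by Reiss (1976) for identically distributed samples.

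Section 2 states the problem, and Section 3 presents the results. Section 4 evaluates the normal case, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Notation and problem description

There are $K$ groups. An allocation is a vector $\boldsymbol n=(n_1,\dots,n_K)$ of non-negative integers with sum $N$. It *uses* group $k$ if $n_k>0$.

**Assumption 1.** *All sampled values are independent, and those from group $k$ have a continuous cumulative distribution function (cdf) $F_k$.*

Let $q(\boldsymbol n)$ be the $r$th smallest sampled value and let $\alpha=r/N$. The exact problem of Lin *et al.* (2021) is

$$\min_{\boldsymbol n}J(\boldsymbol n),\qquad J(\boldsymbol n)=E\,q(\boldsymbol n).\tag{1}$$

The loss caused by using at most $m$ groups is

$$L_m=\min\{J(\boldsymbol n):\boldsymbol n\text{ uses at most }m\text{ groups}\}-\min_{\boldsymbol n}J(\boldsymbol n).$$

The following notation is used throughout.

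| Symbol | Meaning |
|---|---|
| $w_k$ | the share $n_k/N$ |
| $S_{\boldsymbol n}(t)$ | the number of sampled values not exceeding $t$ |
| $H_{\boldsymbol n}(t)$ | $P(q(\boldsymbol n)>t)=P(S_{\boldsymbol n}(t)\le r-1)$ |
| $f_k$ | the density of group $k$, when it exists |
| $c,C$ | positive constants that may change from line to line |

## 3. Budget allocation with few groups

Section 3.1 treats arbitrary distributions, and its constants are absolute. Section 3.2 treats smooth distributions and large budgets.

### 3.1. Arbitrary group distributions

**Theorem 1.** *Under Assumption 1, let $1\le r\le N$ and $m\ge1$. For every allocation $\boldsymbol n$ there is a random allocation $\boldsymbol n'$, always using at most $m$ groups, such that $E\boldsymbol n'=\boldsymbol n$ and*

$$\sup_t\left|E\,H_{\boldsymbol n'}(t)-H_{\boldsymbol n}(t)\right|\le C/m^2.$$

*In particular, if all values lie in $[0,1]$, then $L_m\le C/m^2$.*

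Hence, for values in $[0,1]$, a solution of (1) with additive error $\varepsilon$ is found among $(KN)^{O(1/\sqrt\varepsilon)}$ allocations, for every $r$.

The theorem follows by repeating one step, which removes a fixed fraction of the groups.

**Proposition 1.** *There is an absolute constant $M_0$ with the following property. Under Assumption 1, suppose that $\boldsymbol n$ uses $M\ge M_0$ groups. Then there are two allocations $\boldsymbol n\pm\boldsymbol\delta$, each using at most $39M/40$ groups, such that*

$$\sup_t\left|H_{\boldsymbol n+\boldsymbol\delta}(t)+H_{\boldsymbol n-\boldsymbol\delta}(t)-2H_{\boldsymbol n}(t)\right|\le C/M^2.$$

To prove the proposition, we find by counting two sets of groups that contribute almost equally at every relevant threshold. One set is doubled and the other is deleted. Two further groups restore the budget and the expected count. The first-order errors of the two choices cancel, so only the square of the mismatch remains. The proof is in Appendix A.

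*Proof of Theorem 1.* If $m<M_0$, give the whole budget to group $k$ with probability $w_k$. The bound then holds with $C=M_0^2$.

Otherwise, while more than $m$ groups are used, move to $\boldsymbol n+\boldsymbol\delta$ or $\boldsymbol n-\boldsymbol\delta$ with equal probabilities. Each step preserves the expected allocation. A step starting from $M$ groups changes the conditional expectation of $H(t)$ by at most $C/M^2$. Along every path, the successive values of $M$ exceed $m$ and decrease geometrically. The changes therefore add up to at most $C/m^2$.

For values in $[0,1]$, we have $J=\int_0^1H(t)\,dt$. Starting from an optimal $\boldsymbol n$, some realization of $\boldsymbol n'$ satisfies $J(\boldsymbol n')\le J(\boldsymbol n)+C/m^2$. □

#### 3.1.1. Sharpness

**Theorem 2.** *There are absolute constants $c,C_0>0$ such that, whenever $N\ge C_0m$ and $1\le r\le N/2$, there are $N$ continuous distributions on $[0,1]$ with $L_m\ge c/m^2$.*

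Thus the exact optimum can require a number of groups proportional to $N$. In the construction, each cdf has a small jump at its own location, and the ideal allocation spreads these jumps evenly. An allocation with $m$ groups must approximate a straight line by a staircase with $m$ steps. The proof is in Appendix A.

### 3.2. Smooth group distributions

From now on, $\alpha\in(0,1/2)$ is a fixed rational number, $N$ runs over the integers for which $r=\alpha N$ is an integer, and $v=\alpha(1-\alpha)$.

**Assumption 2.** *The group cdfs belong to a family $\mathcal F$ of infinitely differentiable cdfs such that, uniformly over $\mathcal F$: (i) the derivative of each order is bounded; (ii) the first absolute moment is bounded; and (iii) the density is bounded away from zero on each bounded interval.*

Normal distributions with bounded means, and with variances in a compact subset of $(0,\infty)$, form such a family. The groups and their number may change with $N$, so near ties are included. Constants may now depend on $\mathcal F$ and $\alpha$, but not on $K$ or $N$.

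**Theorem 3.** *Under Assumptions 1 and 2, giving the whole budget to a group with the smallest $\alpha$-quantile loses at most $C/N$. Moreover,*

$$L_2\le C/N^3.$$

The proof rests on the following expansion, which is proved in Appendix A.

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

*(a) Let $\boldsymbol n$ be optimal and let $\tau$ solve $\sum_kw_kF_k(\tau)=\alpha$. Then $F_l(\tau)\le\alpha+C/N$ for every group $l$, and $|F_k(\tau)-\alpha|\le C/N$ for every group $k$ that is used.*

*(b) Consider groups with $F_k(\tau)=\alpha+a_k/N$, where the $a_k$ are uniformly bounded. Put $\boldsymbol z_k=(f_k(\tau),f_k'(\tau),a_k)$ and $\boldsymbol z=(x,y,a)=\sum_kw_k\boldsymbol z_k$. Uniformly over allocations among these groups,*

$$N\big(J(\boldsymbol n)-\tau\big)=\Psi(\boldsymbol z)+\frac1N\sum_kw_kR_k(\boldsymbol z)+\frac{Q(\boldsymbol w)}{N^2}+o(N^{-2}),\tag{2}$$

*where*

$$\Psi(x,y,a)=-\frac{\alpha+a}{x}-\frac{vy}{2x^3}.$$

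*Here $R_k$ is a fixed polynomial in $\boldsymbol z$, $1/x$, $a_k$ and finitely many derivatives of $F_k$ at $\tau$. The term $Q$ is a fixed polynomial in $1/x$ and in $\boldsymbol w$-averages of polynomials in $a_k$ and such derivatives.*

For fixed $x$, the function $\Psi$ is linear in $(y,a)$. This alone gives a two-group allocation with loss $O(N^{-2})$. The further factor $1/N$ comes from the second-order optimality condition. It shows that a single linear constraint keeps all three coordinates of $\boldsymbol z$ nearly fixed.

*Proof of Theorem 3.* We may assume that $N$ is large. Take an optimal allocation and define $\tau$ as in (a). A group $b$ with the smallest $\alpha$-quantile has $F_b(\tau)\ge\alpha$. By (a), expansion (2) applies to group $b$ and to all groups in use. Both allocations have value $\tau+O(1/N)$, which proves the first claim.

Let $\Gamma(\boldsymbol w)$ be the sum of the first two terms on the right of (2). Let $\boldsymbol w^*$ minimize $\Gamma$ over all real share vectors on the groups in use. Consider a direction $\boldsymbol\delta$ supported on the support of $\boldsymbol w^*$, with $\sum_k\delta_k=0$ and $\|\boldsymbol\delta\|_1\le2$. Put $\boldsymbol d=(d_x,d_y,d_a)=\sum_k\delta_k\boldsymbol z_k$. At every point of the simplex, the second derivative of $\Gamma$ along $\boldsymbol\delta$ is

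$$\boldsymbol d^T\nabla^2\Psi\,\boldsymbol d+O(|\boldsymbol d|/N).\tag{3}$$

With the derivatives of $\Psi$ evaluated at $\boldsymbol w^*$, define

$$X=d_x,\qquad Y=\Psi_{xx}d_x+2\Psi_{xy}d_y+2\Psi_{xa}d_a,\qquad Z=\nabla\Psi\cdot\boldsymbol d.$$

Then $\boldsymbol d^T\nabla^2\Psi\,\boldsymbol d=XY$ at $\boldsymbol w^*$. The linear map $\boldsymbol d\mapsto(X,Y,Z)$ has bounded coefficients, and its determinant has absolute value $2v/x^5\ge c$. Hence $|\boldsymbol d|\le C(|X|+|Y|+|Z|)$.

Small steps along both $\pm\boldsymbol\delta$ are feasible. The first derivative of $\Gamma$ therefore vanishes, giving $|Z|\le C/N$. The second derivative is non-negative, giving $XY\ge-C|\boldsymbol d|/N$. If also $X+Y=0$, then

$$X^2\le\frac CN\left(|X|+\frac1N\right),$$

so $|X|\le C/N$ and $|\boldsymbol d|\le C/N$.

Now consider the share vectors $\boldsymbol w$ on the support of $\boldsymbol w^*$ for which $\boldsymbol w-\boldsymbol w^*$ satisfies $X+Y=0$. They form a non-empty polytope with two equality constraints, so a vertex has at most two positive coordinates. Round these coordinates to multiples of $1/N$ with sum one, obtaining $\boldsymbol w'$.

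The direction $\boldsymbol w'-\boldsymbol w^*$ still has $|\boldsymbol d|\le C/N$. Along it, the first derivative of $\Gamma$ vanishes at $\boldsymbol w^*$, and the second derivative is $O(N^{-2})$ throughout by (3). Thus $\Gamma(\boldsymbol w')\le\Gamma(\boldsymbol w^*)+C/N^2$. By (2), the allocation $N\boldsymbol w'$ loses at most $C/N^3$. □

#### 3.2.1. Sharpness

Additional groups cannot improve this order, because they too must be sampled in integer amounts.

**Theorem 4.** *For every $m\ge2$ there are $m+1$ groups, depending on $N$ and satisfying Assumption 2 with a single family $\mathcal F$, such that $\limsup_{N\to\infty}N^3L_m>0$.*

In the construction, two groups receive almost the whole budget. One sample from each remaining group corrects the rounding error, and none of these groups can be omitted. The proof is in Appendix A.

#### 3.2.2. Normal groups

The allocation algorithm of Lin *et al.* (2021) is derived for normal groups. In this model, the groups used by the exact optimum can be identified. Let $z_\alpha$ be the standard normal $\alpha$-quantile, and let $\varphi$ be the standard normal density at $z_\alpha$.

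**Corollary 1.** *Fix finitely many distinct normal distributions. Among those with the smallest $\alpha$-quantile, let group 1 have the largest standard deviation and group 2 the smallest. The two may coincide. Put*

$$\varrho=\frac{\sigma_1}{\sigma_2},\qquad\varrho_\alpha=2+\frac{2\varphi}{(1-\alpha)|z_\alpha|}.$$

*For all large $N$, an optimal allocation uses no group other than 1 and 2. If $\varrho<\varrho_\alpha$, it uses only group 1. If $\varrho>\varrho_\alpha$, both shares converge to positive limits and $NL_1$ converges to a positive limit.*

The last statement shows that the order $1/N$ in Theorem 3 is also sharp.

*Proof of Corollary 1.* By Proposition 2(a), only groups with the smallest quantile $\tau$ are used when $N$ is large. If there is one such group, we are done. Otherwise, apply (2) with $a_k=0$.

The points $(f_k(\tau),f_k'(\tau))=(\varphi/\sigma_k,\ |z_\alpha|\varphi/\sigma_k^2)$ lie on a convex parabola. Suppose that the intermediate groups have total share $h\ge1/N$. Replacing them by a real mixture of groups 1 and 2 with the same $x$ raises $y$ by at least $ch$. This lowers $\Gamma$ by at least $ch-Ch/N\ge c/N$.

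The minimum of $\Gamma$ over mixtures of groups 1 and 2 is attained within $O(N^{-2})$ by an integer allocation, since the minimizer is either an endpoint or a stationary point. By (2), intermediate groups are therefore not used.

For mixtures of groups 1 and 2, put $s=1/(w_1+\varrho w_2)\in[1/\varrho,1]$. Then

$$\Psi=-\sigma_1\Big[c_1s+c_2\big((1+\varrho)s^2-\varrho s^3\big)\Big],\qquad c_1=\frac\alpha\varphi,\quad c_2=\frac{v|z_\alpha|}{2\varphi^2}.\tag{4}$$

The derivative of the bracket is concave in $s$. It is positive at $s=1/\varrho$ and equals $c_2(\varrho_\alpha-\varrho)$ at $s=1$.

If $\varrho<\varrho_\alpha$, this derivative is bounded away from zero. A share $w_2\ge1/N$ then raises $\Gamma$ by at least $c/N$ and is not optimal. If $\varrho>\varrho_\alpha$, the function $\Psi$ has a unique minimizer, which is interior. The remaining claims follow from (2). □

## 4. Numerical results

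Table 1 evaluates expression (4) for two normal groups with the same $0.05$-quantile. In this case $\varrho_\alpha\approx2.13$. The entries are limits as $N\to\infty$, computed from the formula.

**Table 1.** The value of a second group when $\alpha=0.05$.

| $\sigma_1/\sigma_2$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Optimal share of group 2 | 0 | 5.2% | 5.8% | 3.9% |
| $NL_1/\sigma_1$ | 0 | 0.15 | 0.93 | 3.44 |

The more variable group receives most of the budget. A few samples from the stable group protect the design when the variable group produces too few good values. The benefit arises at a tie in the quantiles, which agrees with the near ties in the exceptions reported by Lin *et al.* (2021).

## 5. Conclusion

This article quantifies the cost of limiting the number of groups in the exact sample set quantile problem. For continuous distributions on $[0,1]$, order $\varepsilon^{-1/2}$ groups suffice for accuracy $\varepsilon$ at every budget. This number is necessary in the worst case when $r\le N/2$ and the budget is large enough. Under Assumption 2, the one-group rule is accurate to order $N^{-1}$. A second group improves the order to $N^{-3}$, and no fixed number of groups improves it further in the worst case.

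The results concern allocations chosen in advance from known distributions, and the constants have not been optimized. Two directions remain open. One is to find a nearly optimal $m$-group allocation without enumeration. The other is to determine how many groups an optimal sequential policy needs.

## Appendix A: Proofs

For quantities $g_k$ indexed by groups, write $g_A=\sum_{k\in A}g_k$.

**Lemma 1.** *Let $g_k$ be finitely many non-decreasing functions on an interval, with $\sum_k|g_k|\le T$. For every integer $D\ge1$, the index sets can be divided into at most $8^D$ classes so that $\sup|g_A-g_{A'}|\le3T/D$ whenever $A$ and $A'$ belong to the same class.*

*Proof of Lemma 1.* Cut the interval into at most $D$ pieces, on each of which $\sum_kg_k$ increases by at most $2T/D$. On each piece, every difference $g_A-g_{A'}$ oscillates by at most $2T/D$.

Choose one point in each piece and classify $A$ by the values of $\lfloor Dg_A/T\rfloor$ at these points. These values form a non-decreasing sequence in $\{-D,\dots,D\}$, so there are at most $\binom{3D}{D}\le8^D$ classes. Within a class, the sums differ by at most $T/D$ at the chosen points. □

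**Lemma 2.** *Let $S$ be a sum of independent indicators, with mean $\mu$ and variance $\sigma^2$. For $z=e^{\lambda+i\theta}$ with $|\lambda|\le1$ and $|\theta|\le\pi$,*

$$|Ez^S|\le\exp(\lambda\mu+\sigma^2\lambda^2-c\sigma^2\theta^2).$$

*Proof of Lemma 2.* For one indicator with mean $p$,

$$|1-p+pz|^2=(1-p+pe^\lambda)^2-2p(1-p)e^\lambda(1-\cos\theta).$$

The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $1-p+pe^\lambda\le\exp(p\lambda+p(1-p)\lambda^2)$. Also, $1-\cos\theta\ge2\theta^2/\pi^2$. This proves the bound for one indicator, and the general case follows by multiplication. □

### Proof of Proposition 1

Discard the unused groups. Throughout, $M$ is sufficiently large.

*Step 1: The relevant thresholds.* Let $\mu(t)=\sum_kn_kF_k(t)$ and choose $t_0$ with $\mu(t_0)=r-1/2$. Put

$$p_k=F_k(t_0),\qquad s^2=1+\sum_kn_kp_k(1-p_k).$$

Changing the sign of all values and replacing $r$ by $N+1-r$ preserves the claim and replaces $p_k$ by $1-p_k$. We may therefore assume that at least $M/2$ groups have $p_k\le1/2$. Call these groups *low*.

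Let $U=\lfloor M^{1/8}\rfloor$. For $1\le j\le U$, define the interval $W_j=\{t:|\mu(t)-\mu(t_0)|\le js\}$. At a given $t$, all differences $F_k(t)-p_k$ have the same sign. Hence, on $W_j$,

$$\sum_kn_k|F_k-p_k|\le js,\qquad\sum_{k\text{ low}}n_kF_k\le2s^2+js\le3js^2.\tag{5}$$

Set $\rho=1$ if $s^2\ge\sqrt M$, and $\rho=1/10$ otherwise. Let $\mathcal A$ be the set of low groups with $F_k\le\rho$ throughout $W_U$. When $\rho=1/10$, inequality (5) shows that at most $30M^{5/8}$ low groups are excluded. In both cases, $|\mathcal A|\ge M/4+2$.

*Step 2: The choice of $\boldsymbol\delta$.* Put $V_k=n_k(1,p_k)$. There are two groups in $\mathcal A$, relabeled 1 and 2, such that

$$V_k=\beta_kV_1+\gamma_kV_2,\qquad|\beta_k|,|\gamma_k|\le1\qquad(k\in\mathcal A).$$

Indeed, if these vectors span the plane, choose the pair with the largest absolute determinant and apply Cramer's rule. Otherwise, choose the longest vector as $V_1$ and put $\gamma_k=0$.

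Form $B=\lfloor M/8\rfloor$ disjoint pairs from the other groups in $\mathcal A$. A *selection* contains one group from each pair. By Hoeffding's inequality, at most $2^Be^{-B/8}$ selections differ from a given one in $B/4$ pairs or fewer. A greedy choice therefore yields at least $e^{B/8}$ selections, any two of which differ in more than $B/4$ pairs.

Classify each selection $A$ first by the three integers

$$\lfloor M\beta_A\rfloor,\qquad\lfloor M\gamma_A\rfloor,\qquad\lfloor M\{n_1\beta_A\}\rfloor,$$

where braces denote the fractional part. This gives at most $M^5$ classes.

Next, consider the non-decreasing functions

$$g_k^{(1)}=n_k(F_k-p_k),\qquad g_k^{(l)}=n_kF_k^l/\rho^{l-1}\quad(l\ge2).$$

By (5), the sum $\sum_{k\in\mathcal A}|g_k^{(l)}|$ is at most $T_{jl}$ on $W_j$, where $T_{j1}=js$ and $T_{jl}=3js^2$ for $l\ge2$. Refine the classification by Lemma 1 for every $(j,l)$ such that

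$$D_{jl}=\left\lfloor\frac{M}{1000j^2l^2}\right\rfloor\ge1.$$

Since $\sum_{j,l}D_{jl}\le3M/1000$, there are at most $M^58^{3M/1000}<e^{B/8}$ classes in total.

Two of the chosen selections, $A$ and $A'$, thus belong to the same class. For all $j\le U$ and $l\ge1$, they satisfy

$$|g^{(l)}_A-g^{(l)}_{A'}|\le Cj^2l^2T_{jl}/M\quad\text{on }W_j.\tag{6}$$

When $D_{jl}=0$, this follows from the trivial bound $T_{jl}$.

Put $\delta_k=n_k$ on $A\setminus A'$ and $\delta_k=-n_k$ on $A'\setminus A$. Let $\beta=\beta_A-\beta_{A'}$ and $\gamma=\gamma_A-\gamma_{A'}$. Both have absolute value less than $1/M$, and $n_1\beta$ is within $1/M$ of an integer. We can therefore set

$$\delta_1=-n_1\beta+e,\qquad\delta_2=-n_2\gamma-e,$$

with $\delta_1$ an integer and $|e|<1/M$. All other coordinates of $\boldsymbol\delta$ are zero. Then

$$\sum_k\delta_k=0,\qquad\sum_k\delta_kp_k=e(p_1-p_2).$$

The first identity shows that $\delta_2$ is also an integer. Moreover, $|\delta_k|\le2n_k/M$ for $k=1,2$. Hence $\boldsymbol n\pm\boldsymbol\delta$ are allocations, and each omits more than $B/4\ge M/40$ of the groups.

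Adding the contributions of groups 1 and 2 to (6), we obtain, on $W_j$,

$$\Big|\sum_k\delta_kF_k\Big|\le\frac{Cj^3s}{M},\qquad\Big|\sum_k\delta_kF_k^l\Big|\le\frac{Cj^3l^2\rho^{l-1}s^2}{M}\quad(l\ge2).\tag{7}$$

*Step 3: Generating functions.* Fix $t\in W_U$, and let $j$ be the smallest index with $t\in W_j$. Let $G_0$ and $G_\pm$ be the probability generating functions of $S_{\boldsymbol n}(t)$ and $S_{\boldsymbol n\pm\boldsymbol\delta}(t)$.

By (5), (7) and $j^3\le M^{3/8}$, each of these three counts has a mean within $s$ of $\mu(t)$. Each has a variance $\sigma^2$ satisfying

$$s^2/2-js-1\le\sigma^2\le3s^2/2+js.$$

Take $z=e^{\lambda+i\theta}$, with $\lambda=-1/(2s)$ if $t\ge t_0$ and $\lambda=1/(2s)$ otherwise. Since $|\mu(t)-\mu(t_0)|\ge(j-1)s$, Lemma 2 bounds $|z^{-r}G(z)|$ by $C\exp(-j/4-c\sigma^2\theta^2)$ for each $G\in\{G_0,G_+,G_-\}$.

If $s\ge8j$, then $\sigma^2\ge s^2/4$. If $s<8j$, then $s\theta/j$ is bounded. In both cases,

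$$|z^{-r}G(z)|\le C\exp\big(-j/4-c(s\theta/j)^2\big).\tag{8}$$

*Step 4: The second difference.* The polynomial $G_++G_--2G_0$ vanishes at $z=1$. By Cauchy's formula,

$$H_{\boldsymbol n+\boldsymbol\delta}(t)+H_{\boldsymbol n-\boldsymbol\delta}(t)-2H_{\boldsymbol n}(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{G_++G_--2G_0}{z^{r-1}(1-z)}\,d\theta.\tag{9}$$

On the arc $\rho|z-1|\le1/2$, we have $G_\pm=G_0e^{\pm h}$, where

$$h=\sum_k\delta_k\log\big(1+(z-1)F_k(t)\big).$$

Expanding the logarithms and using (7) gives

$$|h|\le\frac{Cj^3}{M}\big(s|z-1|+s^2|z-1|^2\big).$$

Taylor's formula gives $|e^h+e^{-h}-2|\le|h|^2\cosh(\operatorname{Re}h)$, and hence

$$|G_++G_--2G_0|\le\tfrac12|h|^2\big(|G_+|+|G_-|\big).$$

Since $s|z-1|\le C(1+s|\theta|)$, inequality (8) bounds the contribution of the arc to (9) by

$$\frac{Cj^6e^{-j/4}}{M^2}\int_{\mathbb R}s(1+s|\theta|)^3e^{-c(s\theta/j)^2}d\theta\le\frac{Cj^{10}e^{-j/4}}{M^2}\le\frac C{M^2}.$$

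If $\rho=1/10$, the arc is the whole circle. If $\rho=1$, then $|\theta|\ge1/4$ off the arc and $s/j\ge M^{1/8}$. By (8), the rest of the circle contributes at most $C\exp(-cM^{1/4})$.

Finally, suppose that $t$ lies to the right of $W_U$. Apply (8) with $\theta=0$ at the right endpoint of $W_U$, where $j=U$. Markov's inequality and monotonicity give $H(t)\le Ce^{-U/4}$ for all three allocations. To the left of $W_U$, the same bound holds for $1-H(t)$. Both bounds are $O(M^{-2})$. □

### Proof of Theorem 2

Take $C_0$ large and put $\eta=\sqrt r/N$. All success probabilities below lie in

$$I=[r/N+\eta,\ r/N+3\eta]\subset(0,3/4].$$

For $0\le u\le2$, define

$$\psi(u)=P\big(\mathrm{Bin}(N,\ r/N+\eta(1+u))\le r-1\big).$$

At $p=r/N+\eta(1+u)$,

$$-\psi'=\sqrt r\,P\big(\mathrm{Bin}(N-1,p)=r-1\big),\qquad\frac{\psi''}{-\psi'}=\frac{\eta\,((N-1)p-r+1)}{p(1-p)}.$$

Stirling's formula shows that the probability here is of order $r^{-1/2}$, uniformly on $I$. Hence $-\psi'$ and $\psi''$ both lie between positive absolute constants.

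*Step 1: Replacing probabilities by their average.* For $\boldsymbol p\in I^N$, let $\Phi(\boldsymbol p)$ be the probability of at most $r-1$ successes in independent trials with these probabilities. Let $\bar p$ be their average, and put $\mathcal E(\boldsymbol p)=\Phi(\boldsymbol p)-\Phi(\bar p,\dots,\bar p)$. We claim that

$$|\partial_i\mathcal E|\le\frac{C}{N\sqrt r}.\tag{10}$$

Up to sign, the second and third mixed derivatives of $\Phi$ are first and second differences of the mass function of the remaining trials. Fourier inversion and Lemma 2 bound them by $Cr^{-1}$ and $Cr^{-3/2}$, respectively. Since $\Phi$ is symmetric and affine in each variable, distinct indices $i,j,l$ satisfy

$$\partial_j\partial_i\Phi-\partial_l\partial_i\Phi=(p_l-p_j)\,\partial_l\partial_j\partial_i\Phi=O(\eta r^{-3/2}).$$

Along the segment from $(\bar p,\dots,\bar p)$ to $\boldsymbol p$, the derivative of $\partial_i\Phi$ is $\sum_{j\ne i}(p_j-\bar p)\partial_j\partial_i\Phi$. As $\sum_{j\ne i}(p_j-\bar p)=O(\eta)$, this derivative is

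$$O(N\eta^2r^{-3/2}+\eta r^{-1})=O\big(1/(N\sqrt r)\big).$$

By symmetry, $\partial_i\mathcal E(\boldsymbol p)=\partial_i\Phi(\boldsymbol p)-(\partial_i\Phi)(\bar p,\dots,\bar p)$, which proves (10).

*Step 2: The groups.* Write $t^+=\max(t,0)$. For $\beta,x\in[0,1]$, put

$$b(x)=\frac{\int_0^x\psi'(\beta+t)\,dt}{\int_{-1}^1\psi'(\beta+t^+)\,dt}.$$

Then $0\le b\le1$ and $|b'|\le C$. By the intermediate value theorem, we can choose $\beta$ so that $\beta=\int_0^1b(x)\,dx$.

Let $u_x(t)=b(x)+\mathbf 1\{t\ge x\}$. Its average over $x\in[0,1]$ is $u^*(t)=\beta+t^+$. By the choice of $b$,

$$\int_{-1}^1\psi'(u^*(t))\,u_x(t)\,dt\quad\text{does not depend on }x.\tag{11}$$

For $x\in\{1/N,2/N,\dots,1\}$, define a distribution on $[-1,1]$ by

$$F_x(t)=r/N+\eta(1+u_x(t)),\qquad-1\le t<1.$$

*Step 3: The loss.* Describe an allocation by its labels $x_1\le\dots\le x_N$. Let $A$ be their empirical cdf, let $D(t)=A(t)-t$ on $[0,1]$, and let $\bar u=N^{-1}\sum_iu_{x_i}$. Then

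$$J=-1+\int_{-1}^1\psi(\bar u)\,dt+\int_{-1}^1\mathcal E\big(F_{x_1}(t),\dots,F_{x_N}(t)\big)\,dt.$$

The difference $\bar u-u^*$ equals the constant $e=-\int_0^1b'D$ on $[-1,0]$, and equals $e+D$ on $[0,1]$. Its $L^2$ norm is therefore comparable to $\|D\|_2$. By (11) and the bounds on $\psi''$,

$$c\|D\|_2^2\le\int_{-1}^1\big(\psi(\bar u)-\psi(u^*)\big)\,dt\le C\|D\|_2^2.$$

Compare this allocation with the allocation $\boldsymbol 1$ that samples every group once, for which $\|D\|_2\le1/N$. We have $\int|u_x-u_{x'}|\,dt\le C|x-x'|$. By (10), the two integrals of $\mathcal E$ differ by at most

$$\frac C{N^2}\sum_i\Big|x_i-\frac iN\Big|\le\frac CN\Big(\|D\|_2+\frac1N\Big).$$

It follows that

$$J(\boldsymbol n)-J(\boldsymbol1)\ge c\|D\|_2^2-C\|D\|_2/N-C/N^2.$$

If at most $m$ groups are used, $A$ is constant on each of at most $m+1$ intervals covering $[0,1]$. An interval of length $\ell$ contributes at least $\ell^3/12$ to $\|D\|_2^2$, so $\|D\|_2^2\ge1/(12(m+1)^2)$. For $N\ge C_0m$, we conclude that $L_m\ge c/m^2$.

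Finally, add a sufficiently small independent uniform perturbation to every value and rescale to $[0,1]$. The distributions become continuous, and the bound changes by at most a constant factor. □

### Proof of Proposition 2

We may assume that $N$ is large. In both parts, $\tau$ is bounded by Markov's inequality, and $\sum_kw_kF_k(\tau)=\alpha+O(1/N)$. Put $\epsilon=N^{-1/2}$ and $x=\sum_kw_kf_k(\tau)\ge c$.

For a group $k$ in use, remove one of its samples. Let $\kappa_k(t)$ be the probability that exactly $r-1$ of the remaining values are at most $t$. The density of $q(\boldsymbol n)$ is $N\sum_kw_kf_k\kappa_k$. By Fourier inversion,

$$\kappa_k(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{N\Theta(t,i\theta)}B_k(t,i\theta)\,d\theta,$$

where

$$\Theta(t,\zeta)=\sum_kw_k\log\big(1-F_k(t)+F_k(t)e^\zeta\big)-\alpha\zeta,\qquad B_k(t,\zeta)=\frac{e^\zeta}{1-F_k(t)+F_k(t)e^\zeta}.$$

*Step 1: The method of expansion.* We integrate $\kappa_k$ against smooth weights bounded by $C(1+|t|)$. The region outside $\{|t-\tau|\le\epsilon\log N,\ |\theta|\le\epsilon\log N\}$ contributes less than any power of $1/N$, for three reasons:

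- For $|t|$ beyond a large constant, Markov's inequality and a union bound give $\kappa_k(t)\le2^N(C/|t|)^{r-1}$.
- For the other $t$ with $|t-\tau|>\epsilon\log N$, Hoeffding's inequality and the lower bound on the densities give $\kappa_k(t)\le C\exp(-c\log^2N)$.
- For $t$ near $\tau$ and $|\theta|>\epsilon\log N$, Lemma 2 gives the same bound for the integrand.

In the remaining region, substitute $t=\tau+\epsilon u$ and $i\theta=\epsilon\omega$. Taylor's formula gives, for any fixed $p$,

$$N\Theta=xu\omega+\tfrac12\tilde v\omega^2+\sum_{j=1}^p\epsilon^jP_j(u,\omega)+O(\epsilon^{p+1}\log^CN).\tag{12}$$

In part (a), $\tilde v=\sum_kw_kF_k(\tau)(1-F_k(\tau))\ge c$. In part (b), we substitute $F_k(\tau)=\alpha+\epsilon^2a_k$ before expanding, so that $\tilde v=v$.

The $P_j$ are polynomials whose coefficients are bounded and linear in $\boldsymbol w$. The substitution is invariant under $(\epsilon,u,\omega)\mapsto(-\epsilon,-u,-\omega)$. Hence $P_j$ has the parity of $j$ in $(u,\omega)$. The same holds for the Taylor coefficients of any smooth weight.

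Since $\omega$ is imaginary, $|\exp(xu\omega+\tilde v\omega^2/2)|\le1$. We may therefore expand the rest of the exponential and integrate term by term, with error $O(\epsilon^{p+1}\log^CN)$.

In each term, first extend the $\omega$-integral to the whole imaginary axis. This produces a derivative of the $N(0,\tilde v)$ density $\phi$. Then extend the $u$-integral to the real line. Both extensions have negligible errors. A monomial thus contributes

$$\mathcal G[u^j\omega^l]=\int_{\mathbb R}u^j\phi^{(l)}(xu)\,du.$$

The linear functional $\mathcal G$ vanishes on odd polynomials, and $\mathcal G[1]=1/x$.

*Step 2: Part (a).* Moving one sample from group $k$ to group $l$ changes $J$ by $-\int(F_l-F_k)\kappa_k\,dt$. In the expansion of this integral, the term of order $\epsilon$ is odd and vanishes. Taking $p=2$ and using optimality,

$$0\ge N\int(F_l-F_k)\kappa_k\,dt=\frac{F_l(\tau)-F_k(\tau)}x+O(1/N).$$

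Averaging over $k$ gives $F_l(\tau)\le\alpha+C/N$. Choosing $l$ with $F_l(\tau)\ge\alpha$ gives $F_k(\tau)\ge\alpha-C/N$.

*Step 3: Part (b).* Expand $\sum_kw_kf_kB_k=x+\epsilon A_1+\epsilon^2A_2+\cdots$. Every $A_j$ is linear in $\boldsymbol w$, and direct calculation gives

$$A_1=yu+(1-\alpha)x\omega,\qquad P_1=\Big(a+\frac{yu^2}2\Big)\omega+(1-2\alpha)\Big(\frac{xu\omega^2}2+\frac{v\omega^3}6\Big).$$

Apply Step 1, with $p=5$, to $J-\tau=N\int(t-\tau)\sum_kw_kf_k\kappa_k\,dt$. The factor $t-\tau$ equals $\epsilon u$. By parity, only the orders $\epsilon^2$, $\epsilon^4$ and $\epsilon^6$ survive, and the remainder is $o(\epsilon^6)$.

The coefficient of $\epsilon^2$ is $\mathcal G[u(A_1+xP_1)]$. Integration by parts gives

$$\mathcal G[u^2]=\frac v{x^3},\quad\mathcal G[u\omega]=-\frac1{x^2},\quad\mathcal G[u^3\omega]=-\frac{3v}{x^4},\quad\mathcal G[u^2\omega^2]=\frac2{x^3},\quad\mathcal G[u\omega^3]=0.$$

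Substitution shows that this coefficient is $\Psi(\boldsymbol z)$.

The coefficient of $\epsilon^4$ is

$$\mathcal G\Big[u\Big(A_3+A_2P_1+A_1\big(P_2+\tfrac12P_1^2\big)+x\big(P_3+P_1P_2+\tfrac16P_1^3\big)\Big)\Big].$$

Each product contains at most one factor with index greater than one, while $A_1$, $P_1$ and $\mathcal G$ depend only on $\boldsymbol z$. Since $\sum_kw_k=1$, this coefficient has the form $\sum_kw_kR_k(\boldsymbol z)$. The coefficient of $\epsilon^6$ is a polynomial $Q$ of the stated kind. □

### Proof of Theorem 4

Choose distinct primes $\ell_3,\dots,\ell_{m+1}$ and let $\Lambda$ be their product. Put $x_1=1$, $x_2=2$ and $x_k=1+1/\ell_k$ for $k\ge3$. Choose cdfs $F_k^0$ satisfying Assumption 2 with

$$F_k^0(0)=\alpha,\qquad(F_k^0)'(0)=x_k,\qquad(F_k^0)''(0)=-\frac4{3(1-\alpha)}.$$

Let $\chi$ be a smooth function with compact support that equals one near zero. For constants $b_k$ to be chosen, put $F_k=F_k^0+b_kN^{-2}\chi$. For large $N$, these are cdfs in a single family satisfying Assumption 2.

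Apply (2) with $\tau=0$ and $a_k=b_k/N$. This gives

$$NJ=\psi(x)+\frac1N\sum_kw_k\pi_k(x)+\frac{\tilde Q(\boldsymbol w)}{N^2}+o(N^{-2}),\qquad\psi(x)=-\frac\alpha x+\frac{2\alpha}{3x^3}.$$

Here $\tilde Q$ is continuous and $\pi_k(x)=R_k^0(x)-b_k/x$, where $R_k^0$ is smooth and does not depend on $b_1,\dots,b_{m+1}$. None of these functions depends on $N$.

On $[1,2]$, the function $\psi$ has a unique minimum at $\sqrt2$, and $\lambda=\psi''(\sqrt2)/2>0$. Choose the $b_k$ so that

$$\pi_1(\sqrt2)=\pi_2(\sqrt2)=0,\qquad\pi_k(\sqrt2)=\eta:=\frac{\lambda}{2m\Lambda^2}\quad(k\ge3).$$

Put $\xi=N(x-\sqrt2)$, $\nu=\sum_{k\ge3}n_k$ and $\mathcal V=N^2(NJ-\psi(\sqrt2))$. Then

$$\mathcal V\ge c\xi^2-C|\xi|+\eta\nu-C.$$

If $\mathcal V$ is bounded above, $\xi$ and $\nu$ are therefore bounded. Whenever they are bounded, $\boldsymbol w$ converges to $(2-\sqrt2,\sqrt2-1,0,\dots,0)$. Taylor's formula then gives

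$$\mathcal V=\lambda(\xi-\xi_0)^2+\eta\nu+\mathcal V_0+o(1),\tag{13}$$

with constants $\xi_0$ and $\mathcal V_0$.

Note that

$$\xi=N+n_2+\sum_{k\ge3}\frac{n_k}{\ell_k}-N\sqrt2.$$

Since $\sqrt2$ is irrational, there is a sequence of admissible budgets along which $N\sqrt2+\xi_0\to\sum_{k\ge3}1/\ell_k$ modulo one. Along this sequence, take $n_k=1$ for all $k\ge3$ and choose $n_2$ so that $\xi\to\xi_0$. By (13), this allocation has

$$\mathcal V\le\mathcal V_0+\frac\lambda{2\Lambda^2}+o(1).$$

Now consider allocations with at most $m$ groups whose values of $\mathcal V$ are bounded above. For large $N$, they use both groups 1 and 2, so they omit some group $k\ge3$. Because the $\ell_k$ are distinct primes, $\sum_{k\ge3}(n_k-1)/\ell_k$ is then a non-integer multiple of $1/\Lambda$. Thus $|\xi-\xi_0|\ge1/\Lambda-o(1)$, and (13) gives

$$\mathcal V\ge\mathcal V_0+\frac\lambda{\Lambda^2}-o(1).$$

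Therefore $N^3L_m\ge\lambda/(2\Lambda^2)-o(1)$ along the chosen sequence. □
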